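# Top-Down Deterministic FC-Datalog Needs Nearly Quadratic Recursion Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** FC-Datalog is Datalog over word equations. Bell, Day and Freydenberger gave deterministic fragments of it that capture LOGSPACE, and obtained their fastest evaluation bounds from *strictly decreasing* programs, whose recursion depth is linear. We show what such shallow recursion costs.

Call a program *top-down deterministic* if, on every word, each call determines all the calls that it makes, including the arguments of subroutines. This covers the fragment DOLLA+, and it permits arbitrary word equations, regular constraints and nonlinear recursion. We prove unconditionally that every such program for deciding whether some lists have a common entry has depth $\Omega(n^2/\log^3 n)$. Depth $O(n^2)$ suffices, and the language is defined by an FC sentence and by a regex with one memory. The same lower bound holds for the complement of a language defined by a strictly decreasing program. In the absence of regular constraints, it also holds for expressing certain strictly decreasing programs of arity $k+1$ with arity $k$.

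## 1. Introduction

A basic measure of the cost of a recursive query is its recursion depth, the number of rounds that fixed point evaluation needs to derive the answer. We ask how small this depth can be for deterministic queries on strings. We first describe the setting, and why the known lower bounds for automata do not settle the question.

### FC-Datalog

Freydenberger and Peterfreund [FP21] introduced FC, a first-order logic whose atoms are word equations and whose variables range over the factors of the input word. They also introduced its recursive counterpart FC-Datalog, which captures P. Both were motivated by document spanners.

### Deterministic Fragments

Bell, Day and Freydenberger [BDF25] identified a range of fragments that capture LOGSPACE. It extends from DOLLA, where an equation handles one letter, through DOLLA+, to deterministic linear FC-Datalog, where equations are arbitrary. They propose to tailor fragments in this range to applications, and suggest regular constraints as a further addition.

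For fast evaluation they require programs to be strictly decreasing (SD), and they show that such programs express all deterministic regex [FS19]. They do not determine how much expressive power this restriction loses, and they name inexpressibility as a direction for research. In particular, their results leave open that a sufficiently rich deterministic syntax has both linear depth and all of LOGSPACE.

### Lower Bounds for Automata

Programs in this range generalize two-way multi-head automata, for which time lower bounds are classical [DG84]. The closest result to ours is due to Babai, Nisan and Szegedy [BNS92]. Using multiparty communication complexity, they showed that $k$-head Turing machines need a time-space product of $\Omega(n^2)$ for a function that is easy with $k+1$ heads. We borrow their division of a computation into phases, each of which misses some part of the input.

Their argument depends on heads moving one cell per step, and word equations have no such speed limit. One rule can skip a longest common prefix, or test whether a computed word occurs anywhere in the input. In fact, some programs of linear depth require nearly quadratic time on deterministic multi-head automata (Remark 5.7). Simulating programs by automata therefore cannot prove our bound.

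### Other Related Work

Inexpressibility for FC without recursion is studied in [FP21, TF24]. The idea of replacing a factor that a solution of a word equation never splits comes from Karhumäki, Mignosi and Plandowski [KMP00].

Matching regex with one memory was recently shown to need essentially quadratic time under the orthogonal vectors conjecture [KU26, NNT26]. Those bounds are conditional and concern all algorithms. Ours are unconditional and concern a query language, and they hold for a problem that is easy on a random access machine.

### Contributions of this Paper

We work with top-down deterministic programs (Definition 2.2). These include all DOLLA+ programs, and all deterministic linear programs that do not guess the arguments of subroutines. We prove three lower bounds of $\Omega(n^2/\log^3 n)$ on their depth.

1. The bound holds for deciding whether some lists have a common entry, even with regular constraints (Theorem 5.1). It is tight up to logarithmic factors. Hence no top-down deterministic fragment captures LOGSPACE with depth $O(n^{2-\delta})$ for any $\delta>0$. SD-DOLLA+, read as in Remark 2.4, expresses neither all of FC nor all regex with one memory.
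2. The bound holds, again with regular constraints, for the complement of the language of a small SD-DOLLA+ program (Theorem 5.6).
3. For every $k$, the bound holds for programs of arity $k$ without regular constraints that are equivalent to a certain SD-DOLLA+ program of arity $k+1$ (Theorem 5.8).

The new ingredient is a substitute for the speed limit. A program must be deterministic on all words, including malformed ones. We embed two computations on different inputs into a single malformed word, on which determinism forces them to agree.

### Structure of this Paper

Section 2 gives the definitions, and Section 3 constructs the common word. Section 4 turns this construction into a general lower bound, which Section 5 applies three times. Section 6 discusses the limits of the results.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet and $[m]=\{1,\dots,m\}$. We write $v\sqsubseteq w$ if $v$ is a factor of $w$. The *positions* of $w$ are the gaps $0,\dots,|w|$ around its letters. An *interval* is a pair of positions $i\le j$, and a position is *inside* it if it lies strictly between $i$ and $j$. Intervals are *disjoint* if they share no letter.

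### FC-Datalog

A *program* $P$ is a finite set of rules $R(\vec x)\leftarrow\varphi_1,\dots,\varphi_s$. Each $\varphi_i$ is one of the following:

- a relation atom $S(\vec y)$;
- an equation $x\doteq\alpha$, where $\alpha$ is a word of letters and variables;
- a *regular constraint* $x\in L$, where $L$ is a regular language.

FC-Datalog proper has no regular constraints. We allow them unless we say otherwise. The variable $\mathfrak u$ denotes the input word, and the output symbol $\mathrm{Ans}$ is nullary. The *arity* of $P$ is the largest arity of its relation symbols.

**Definition 2.1.** A *goal* on $w$ is an expression $g=R(v_1,\dots,v_k)$ with all $v_i\sqsubseteq w$. A *match* of $g$ on $w$ is a pair $(\rho,\theta)$, where $\rho$ is a rule and $\theta$ maps variables to factors of $w$, such that $\theta(\mathfrak u)=w$, all equations and constraints of $\rho$ hold under $\theta$, and $\theta$ maps the head of $\rho$ to $g$. The *call list* of the match is the list of the images of the relation atoms in the body of $\rho$.

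A *proof tree* for $w$ is a finite tree of goals with root $\mathrm{Ans}()$, in which the children of each node form the call list of one of its matches. The language $\mathcal L(P)$ consists of the words that have a proof tree. The *depth* $\mathrm{depth}_P(n)$ is the least $T$ such that every $w\in\mathcal L(P)$ with $|w|\le n$ has a proof tree with at most $T$ nodes on each branch. Equivalently, $T$ rounds of naive bottom-up evaluation derive $\mathrm{Ans}()$ on all these words.

**Definition 2.2.** A program is *top-down deterministic* if, for every $w\in\Sigma^*$ and every goal $g$ on $w$, all matches of $g$ have the same call list.

**Example 2.3.** The rule $R(x,y)\leftarrow x\doteq s0x',\ y\doteq s1y',\ S(x',y')$ determines its call, as $s$ must be the longest common prefix of $x$ and $y$. The rule
$$R(x)\leftarrow \mathfrak u\doteq s\#x\#y\#t,\ \ y\in\{0,1\}^*,\ \ S(y)$$
looks up the entry that follows $x$. It determines its call on words without repeated entries, but not on all words.

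**Remark 2.4.** The fragments of [BDF25] relate to these notions as follows.

A DOLLA+ program [BDF25, Definition 5.6] is a linear program in which no goal matches two rules and every variable is *uniquely defined*. The latter means that it is obtained from $\mathfrak u$ and the head variables by successively solving equations with one unknown. Every DOLLA+ program is therefore top-down deterministic.

For deterministic linear programs, [BDF25, Definition 3.21] constrains only the arguments of the recursive atom. Such a program is top-down deterministic if its equations also determine the arguments of its other relation atoms. Remark 5.5 shows that Theorem 5.1 needs this proviso.

A strictly decreasing program [BDF25, Definition 4.13] hands one value from rule to rule during a recursion, and shortens it in every recursive rule that contains an equation. We take it that recursive rules without equations preserve this value, as the proof of [BDF25, Theorem 4.14] requires. An SD-DOLLA+ program then has depth $O(n)$. Indeed, a branch passes through boundedly many classes of mutually recursive symbols, with at most $n$ shortening steps in each. Between these steps it only rearranges its arguments and $\mathfrak u$, and it cannot repeat a goal.

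For a top-down deterministic program, the *children* of a goal are the members of its call list. A goal without a match is *stuck*. A *path of length $s$* is a sequence $g_0,\dots,g_s$ in which each goal after the first is a child of its predecessor. A goal is *reachable* if some path leads to it from $\mathrm{Ans}()$. A *$T$-refutation* is a path from $\mathrm{Ans}()$ that either has length $T$, or is shorter and ends in a stuck goal.

**Lemma 2.5.** *Let $P$ be top-down deterministic and $T\ge\mathrm{depth}_P(|w|)$. If $w\in\mathcal L(P)$, then no reachable goal is stuck and $w$ has no $T$-refutation. If $w\notin\mathcal L(P)$, then $w$ has a $T$-refutation.*

*Proof.* The only candidate for a proof tree is the tree obtained by unfolding $\mathrm{Ans}()$. If $w$ is accepted, this tree has no stuck node, and all its paths have length less than $T$. Otherwise it has a stuck node or an infinite branch. Either gives a $T$-refutation, after truncating the path if necessary. ∎

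## 3. Amalgamating Computations

In this section and the next, we fix a program $P$ and the following objects.

- $\mu$ is a morphism from $\Sigma^*$ to a finite monoid such that $\mu(v)$ determines which regular constraints of $P$ the word $v$ satisfies. If $P$ has no constraints, then $\mu$ is trivial.
- $\omega\ge1$ is an integer such that $e^\omega$ is idempotent for every element $e$ of the monoid.
- $c=c(P)\ge1$ bounds, for every rule, twice its number of variables plus the total length of the right sides of its equations.

A reader who is interested only in FC-Datalog proper can ignore $\mu$ and take $\omega=1$.

### 3.1. Replacement

Let $(\rho,\theta)$ be a match on $w$. For each variable $x$ of $\rho$, fix one occurrence of $\theta(x)$ in $w$. An equation $x\doteq\alpha_1\cdots\alpha_j$, where each $\alpha_i$ is a letter or a variable, divides this occurrence into pieces $\theta(\alpha_1),\dots,\theta(\alpha_j)$. The ends of the fixed occurrences and of their pieces are the *cut points* of the match. There are at most $c$ of them.

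A *marker* of $w$ is a factor of length at least two that occurs exactly once in $w$. A match *cuts* a marker if one of its cut points is inside this occurrence. The next lemma adapts the replacement idea of [KMP00] to the finite universe.

**Lemma 3.1.** *Let $F_1,\dots,F_s$ be markers of $w$ with disjoint occurrences, and let $G_1,\dots,G_s$ be words with $\mu(G_i)=\mu(F_i)$. For $v\sqsubseteq w$, let $h(v)$ result from replacing every $F_i$ that occurs in $v$ by $G_i$. If $(\rho,\theta)$ is a match of $g$ on $w$ that cuts no $F_i$, then $(\rho,h\circ\theta)$ is a match of $h(g)$ on $h(w)$.*

Here $h$ acts on goals argument by argument.

*Proof.* Call a position *safe* if it is inside no $F_i$. Each safe position has a natural counterpart in $h(w)$. If $v$ lies between two safe positions, then the $F_i$ that occur in $v$ are those located between these positions, so $h(v)$ lies between their counterparts.

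All cut points are safe. Hence $h(\theta(x))\sqsubseteq h(w)$ for every variable $x$ of $\rho$, and each equation $x\doteq\alpha_1\cdots\alpha_j$ gives $h(\theta(x))=h(\theta(\alpha_1))\cdots h(\theta(\alpha_j))$. Since $h$ fixes single letters, the equations hold under $h\circ\theta$. The constraints hold because $\mu(h(v))=\mu(v)$ for all $v\sqsubseteq w$. ∎

### 3.2. Amalgams

Consider two words that differ only between two common markers:
$$w=AUB,\qquad w'=AU'B,\qquad U=CYD,\qquad U'=CY'D,$$
where $C$ and $D$ are markers of both $w$ and $w'$. Assume that
$$\mu(U)=\mu(U'),\qquad \mu(U^\omega C)=\mu(C),\qquad \mu(DU^\omega)=\mu(D).\tag{1}$$
On factors of $w$, let $h$ replace $D$ by $DU^{\omega-1}U'$. On factors of $w'$, let $h'$ replace $C$ by $U^\omega C$. By (1), both are replacements as in Lemma 3.1. They produce the same word, which we call the *amalgam*:
$$h(w)=AU^\omega U'B=h'(w').$$

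**Definition 3.2.** Factors $v\sqsubseteq w$ and $v'\sqsubseteq w'$ are *twins* if one of the following holds:

- $v=v'$, and this word contains neither $C$ nor $D$;
- $v=A_1UB_1$ and $v'=A_1U'B_1$, for a suffix $A_1$ of $A$ and a prefix $B_1$ of $B$.

**Lemma 3.3.** *We have $h(v)=h'(v')$ if and only if $v$ and $v'$ are twins.*

*Proof.* Twins of the first kind are fixed by both maps. Twins of the second kind are both mapped to $A_1U^\omega U'B_1$.

Conversely, let $h(v)=h'(v')$. If $D\sqsubseteq v$, then $C\sqsubseteq h(v)=h'(v')$. This forces $C\sqsubseteq v'$, as otherwise $h'(v')=v'$. In the same way, $C\sqsubseteq v'$ forces $D\sqsubseteq v$. If neither containment holds, then $v=h(v)=h'(v')=v'$, and we have twins of the first kind.

If both hold, write $v=VDB_1$ and $v'=A_1CV'$. As $C$ and $D$ are markers, $A_1$ is a suffix of $A$ and $B_1$ is a prefix of $B$. The assumption becomes
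$$VD\;U^{\omega-1}\;U'B_1\;=\;A_1U\;U^{\omega-1}\;CV'.$$
The prefixes $VD$ and $A_1U$ of this word both end in $D$. Both are factors of $w$, so neither contains a second occurrence of $D$. Thus $VD=A_1U$, and cancelling gives $CV'=U'B_1$. So we have twins of the second kind. ∎

## 4. A Framework for Depth Lower Bounds

A *table* is a matrix $X\in\{0,1\}^{q\times m}$, and a column is *full* if all its entries are $1$. We show that detecting a full column requires deep recursion whenever tables are encoded in the following way.

**Definition 4.1.** A *$(q,m,p)$-layout* for $P$ consists of words $w_X$ of a common length, one for each $q\times m$ table $X$, and of pairwise disjoint intervals of length at least two, called *cells*. It must satisfy four conditions.

- **(L1)** Each $(r,i)\in[q]\times[m]$ has its own *data cell*. The content of this cell in $w_X$ depends only on $X[r,i]$, and its two possible contents have the same image under $\mu$. Outside the data cells, all $w_X$ agree.
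- **(L2)** A possible content of a cell occurs in no $w_X$ anywhere other than at that cell.
- **(L3)** There are $p$ pairwise disjoint intervals, called *zones*. Each zone starts with $m$ non-data cells, its *left padding*, and ends with $m$ non-data cells, its *right padding*. Between them, it contains all data cells of at least one row.
- **(L4)** If the factor $U=CYD$ of $w_X$ extends from a cell $C$ in the left padding of a zone to a cell $D$ in its right padding, then $\mu(U^\omega C)=\mu(C)$ and $\mu(DU^\omega)=\mu(D)$.

**Theorem 4.2.** *Let $P$ be top-down deterministic with arity at most $k$, and let $q>c(P)$ and $p>2k$. Suppose that for every $m$ there is a $(q,m,p)$-layout for $P$ of length $O(m\log m)$ such that $w_X\in\mathcal L(P)$ if and only if $X$ has a full column. Then $\mathrm{depth}_P(n)=\Omega(n^2/\log^3 n)$.*

The proof uses three lemmas. Lemma 4.3 is a known bound from communication complexity. Lemmas 4.4 and 4.5 connect it to the paths and to the stuck goals of $P$, respectively.

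### 4.1. Cylinder Intersections

Write $X\sim_r X'$ if the two tables agree outside row $r$. A set of tables that is closed under $\sim_r$ for some $r$ is a *cylinder*. An intersection of cylinders is a *cylinder intersection*.

The following bound is due to Rao and Yehudayoff [RY15], building on Sherstov [She16]. It is usually stated for deterministic protocols, so we include a proof of the covering form. The proof follows theirs, but uses a distribution of the kind found in [CA08, LS09] and gives a worse constant.

**Lemma 4.3.** *For every $q\ge2$ there is a constant $b$ such that, if the set of $q\times m$ tables without a full column is a union of $N$ cylinder intersections, then $N\ge2^{\lfloor m/b\rfloor}$.*

*Proof.* Let $d=(q-1)4^{2^{q-1}}$, $b=d^{q-1}$ and $\ell=\lfloor m/b\rfloor$. Form $\ell$ blocks of $b$ columns, and fill the remaining columns with zeros. Index the columns of each block by $[d]^{q-1}$.

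We draw a random table with independent rows. For $r<q$, choose $Y_r\in[d]^\ell$ uniformly. In block $j$, row $r$ has ones exactly in the columns whose $r$-th coordinate is $Y_r[j]$. Row $q$ is given by a uniformly random bit vector $Z$ on the blocks. In each block, exactly one column has ones in all of the first $q-1$ rows. So the probability that there is no full column is $2^{-\ell}$.

Let $f(Y_1,\dots,Y_{q-1},Z)$ be $-1$ raised to the number of full columns. The indicator $\chi$ of a cylinder intersection is a product $\chi_1\cdots\chi_q$ of $0/1$-valued functions, where $\chi_r$ does not depend on row $r$. As in [BNS92], we apply the Cauchy–Schwarz inequality once for each $r<q$, which removes $\chi_r$ and duplicates $Y_r$. This gives
$$|\mathbb E[f\chi]|^{2^{q-1}}\le \mathbb E_{Y^0,Y^1}\Big|\,\mathbb E_Z\prod_{u\in\{0,1\}^{q-1}}f(Y_1^{u_1},\dots,Y_{q-1}^{u_{q-1}},Z)\Big|,$$
where $Y^0_r$ and $Y^1_r$ are independent copies of $Y_r$.

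Suppose that some block $j$ has $Y^0_r[j]\ne Y^1_r[j]$ for all $r<q$. Then the factors of the product read pairwise distinct bits of $Z$ in that block, and the inner expectation is zero. The right side is therefore at most $((q-1)/d)^\ell$, and so $|\mathbb E[f\chi]|\le4^{-\ell}$.

On each of the $N$ sets we have $f=1$, so each has probability at most $4^{-\ell}$. Hence $N4^{-\ell}\ge2^{-\ell}$. ∎

### 4.2. Paths and Stuck Goals

From now on we assume the hypotheses of Theorem 4.2. Fix $m>c$ and the corresponding layout, and let $n_m$ be its length.

A factor of $w_X$ is *long* if it contains a possible content of a cell, and *short* otherwise. By (L2), a long factor occurs exactly once in $w_X$, and its *code* is the interval of this occurrence. The code of a short factor is the word itself. The code of a goal consists of its relation symbol and the codes of its arguments. On a given $w_X$, a goal is determined by its code.

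An occurrence of a short factor meets at most two cells, so the factor is determined by an interval and at most two bits of $X$. Over all tables together, factors therefore have at most $5(n_m+1)^2$ codes. The total number $\Gamma$ of codes of goals thus satisfies $\log\Gamma=O(\log m)$.

The intervals in the code $\gamma$ of a goal have at most $2k<p$ ends. For each $\gamma$, fix a zone that has none of these ends inside it. Fix also a row $r(\gamma)$ whose data cells all lie in this zone. Let $t=\lfloor(m-1)/c\rfloor$.

The next lemma takes the place of the speed limit. Within $t$ steps from $\gamma$, row $r(\gamma)$ may cause rejection, but it cannot otherwise affect the codes that are reached.

**Lemma 4.4.** *Let $w_X\in\mathcal L(P)$, and let $g$ be a reachable goal on $w_X$ with code $\gamma$. Let $X'\sim_{r(\gamma)}X$. Suppose that on $w_{X'}$ a path of length $j\le t$ leads from a goal with code $\gamma$ to a goal with code $\gamma'$. Then on $w_X$ a path of length $j$ leads from $g$ to a goal with code $\gamma'$.*

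*Proof.* Let $g'_0,\dots,g'_j$ be the path on $w_{X'}$. For $i<j$, fix a match of $g'_i$, and let $g'_{i+1}$ be entry number $\nu_i$ of its call list.

We follow the same numbers on $w_X$, starting with $g_0=g$. If $g_i$ is defined and $i<j$, then $g_i$ is reachable, so by Lemma 2.5 we can fix a match of it. Let $g_{i+1}$ be entry number $\nu_i$ of its call list, if there is such an entry.

On each of the two words we have fixed at most $t$ matches, with at most $ct<m$ cut points in total. So, in the zone fixed for $\gamma$, some cell $D$ of the right padding is cut by none of the matches on $w_X$. Likewise, some cell $C$ of the left padding is cut by none of the matches on $w_{X'}$.

The two words differ only between $C$ and $D$. These are markers of both words by (L2), and (1) holds by (L1) and (L4). Let $h$ and $h'$ be the maps from Section 3.2.

We show by induction on $i\le j$ that $g_i$ is defined and $h(g_i)=h'(g'_i)$. For $i=0$, corresponding arguments have equal codes. Short ones are equal and contain neither $C$ nor $D$. Long ones occupy a common interval, which either contains the zone or is disjoint from it. In every case they are twins, and Lemma 3.3 applies.

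For the induction step, Lemma 3.1 turns the fixed matches of $g_i$ and $g'_i$ into two matches of the same goal on the amalgam. As $P$ is top-down deterministic on all words, their call lists coincide. So $g_{i+1}$ is defined, and $h(g_{i+1})=h'(g'_{i+1})$.

By Lemma 3.3, corresponding arguments of $g_j$ and $g'_j$ are twins. Twins of the first kind are the same word. This word is either short, or occupies the same interval in both inputs by (L2). Twins of the second kind are long, and occupy the same interval because $|U|=|U'|$. Thus $g_j$ has code $\gamma'$. ∎

Whether a goal is stuck can depend on every row, because an equation can search the whole input. We therefore treat this event separately. Let $\mathrm{Dead}(\gamma)$ be the set of tables $X$ such that no goal with code $\gamma$ has a match on $w_X$.

**Lemma 4.5.** *$\mathrm{Dead}(\gamma)$ is a cylinder intersection.*

*Proof.* Let $N_r$ be the closure of $\mathrm{Dead}(\gamma)$ under $\sim_r$. It suffices to show that every $X\notin\mathrm{Dead}(\gamma)$ lies outside some $N_r$, as then $\mathrm{Dead}(\gamma)=N_1\cap\dots\cap N_q$.

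Take a match on $w_X$ of the goal $g$ with code $\gamma$. It has at most $c<q$ cut points, so there is a row $r$ none of whose data cells it cuts. Given $X'\sim_rX$, let $h$ replace the contents of these cells by their contents in $w_{X'}$. By (L1), (L2) and Lemma 3.1, the goal $h(g)$ has a match on $h(w_X)=w_{X'}$.

The map $h$ fixes the short arguments of $g$. The ends of a long argument are cut points, so $h$ maps it to the factor of $w_{X'}$ at the same interval, which is again long. Hence $h(g)$ has code $\gamma$, and $X'\notin\mathrm{Dead}(\gamma)$. As $X'$ was arbitrary, $X\notin N_r$. ∎

### 4.3. Covering the Rejected Tables

*Proof of Theorem 4.2.* Let $T=\mathrm{depth}_P(n_m)$. For codes $\gamma,\gamma'$ and $j\le t$, consider the tables $X'$ such that, on $w_{X'}$, a path of length $j$ leads from code $\gamma$ to code $\gamma'$. Let $\mathrm{Cyl}(\gamma,j,\gamma')$ be the closure of this set under $\sim_{r(\gamma)}$. It is a cylinder.

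Let $g_0,\dots,g_s$ be a $T$-refutation on some $w_X$. Divide it at $0=s_0<s_1<\dots<s_e=s$, where $s_i=it$ for $i<e$ and $e=\lceil s/t\rceil$. Let $\gamma_i$ be the code of $g_{s_i}$. We call $\sigma=(s,\gamma_1,\dots,\gamma_e)$ the *signature* of the refutation; the code $\gamma_0$ is always that of $\mathrm{Ans}()$. There are at most $(T+1)\Gamma^{\lceil T/t\rceil}$ signatures.

Let $S_\sigma$ be the intersection of the sets $\mathrm{Cyl}(\gamma_i,s_{i+1}-s_i,\gamma_{i+1})$ for $i<e$ and, if $s<T$, of the set $\mathrm{Dead}(\gamma_e)$. By Lemma 4.5, it is a cylinder intersection.

If $w_X$ is rejected, then it has a $T$-refutation, and $X\in S_\sigma$ for the signature $\sigma$ of this refutation. Conversely, suppose that $X\in S_\sigma$ and $w_X$ is accepted. Applying Lemma 4.4 $e$ times gives a path of length $s$ on $w_X$ from $\mathrm{Ans}()$ to a goal with code $\gamma_e$. If $s<T$, this goal is stuck. So the path is a $T$-refutation, contradicting Lemma 2.5.

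The union of the sets $S_\sigma$ is therefore exactly the set of tables without a full column. By Lemma 4.3,
$$\lfloor m/b\rfloor\le\log_2(T+1)+\lceil T/t\rceil\log_2\Gamma .$$
We have $t=\Theta(m)$ and $\log\Gamma=O(\log m)$. So either $T\ge m^2$, or $m=O((T/m+1)\log m)$. In both cases $T=\Omega(m^2/\log m)$.

Finally, $\mathrm{depth}_P$ is monotone, and for every large $n$ there is an $m=\Theta(n/\log n)$ with $n_m\le n$. ∎

## 5. Applying the Framework: Regex, Complement and Arity

### 5.1. Lists with a Common Entry

Let $\Delta=\{0,1,\#\}$ and $\Sigma=\Delta\cup\{\S\}$. An *entry* of a list $y\in\Delta^*$ is a word $v\in\{0,1\}^+$ with $\#v\#\sqsubseteq y$. Define
$$K=\{\,\S y_1\S y_2\S\cdots\S y_j\S \;\mid\; j\ge1,\text{ and }y_1,\dots,y_j\in\Delta^*\text{ have a common entry}\,\}.$$

**Theorem 5.1.** *Every top-down deterministic program for $K$, with or without regular constraints, has depth $\Omega(n^2/\log^3n)$. On the other hand, $K$ is defined by an FC sentence, by a regex with one memory, and by a DOLLA+ program of depth $O(n^2)$.*

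Lemma 5.2 gives the definitions of $K$. The lower bound follows from Theorem 4.2 and Lemma 5.3, taking $q$ larger than both $c(P)$ and twice the arity of $P$.

**Lemma 5.2.** *$K$ has the three definitions named in Theorem 5.1.*

*Proof.* The regex is
$$\S\,\Delta^*\#\,\langle x:(0\vee1)^+\rangle\,\#\Delta^*\,\S\;(\Delta^*\#\,x\,\#\Delta^*\,\S)^*.$$
Writing $\alpha\sqsubseteq y$ for $\exists s,s'\colon y\doteq s\alpha s'$, the FC sentence is
$$\exists y\,(\mathfrak u\doteq\S y\S)\ \wedge\ \exists x\,\big(\neg(x\doteq\varepsilon)\wedge\#\not\sqsubseteq x\wedge\forall y\,((\S y\S\sqsubseteq\mathfrak u\wedge\S\not\sqsubseteq y)\to\#x\#\sqsubseteq y)\big).$$

For the program, we first describe a deterministic two-way automaton with two heads. After checking the format, its first head visits each entry $v$ of $y_1$. For each $v$, the second head sweeps the input and compares every entry with $v$, while the finite control checks that each list has a hit. A comparison, including the return of the first head, takes time linear in the length of the entry under the second head. So a sweep takes $O(n)$ steps, and the whole run takes $O(n^2)$.

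We translate the automaton as in [BDF25, Lemma 4.8]. A state becomes a relation symbol, and a head becomes the prefix $x$ that precedes it. The letter to its right is tested by $\mathfrak u\doteq x\mathsf az$, and the letter to its left by $x\doteq y\mathsf a$. The ends of the input are tested by $x\doteq\mathfrak u$ and $x\doteq\varepsilon$. A move appends or removes a letter. This gives a DOLLA+ program with one rule application per step. ∎

**Lemma 5.3.** *For every program $P$ over $\Sigma$ and every $q\ge 2$, there are $(q,m,q)$-layouts for $P$ of length $O(m\log m)$ such that $w_X\in K$ if and only if $X$ has a full column.*

*Proof.* Let $v_0=0^\omega10^{2\omega}$ and $v_1=0^{2\omega}10^\omega$. These words are distinct, but have the same length and the same image under $\mu$. Choose a preimage in $\Delta^*$ of each element of $\mu(\Delta^*)$, and let $z$ be the concatenation of these preimages. Let $\lambda$ be least with $\lambda>|z|$ and $2^\lambda\ge3qm$. Choose distinct words $\kappa_1,\dots,\kappa_m\in\{0,1\}^\lambda$.

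We use $3qm$ cells, each with its own *address* $a\in\{0,1\}^\lambda$. A padding cell contains $z\#a\#$. The data cell for $(r,i)$ contains
$$z\,\#a\#\,1\kappa_iv_{X[r,i]}\,\#.$$
For $r\in[q]$, the list $y_r$ consists of $m$ padding cells, the $m$ data cells of row $r$, and $m$ more padding cells. These lists are the zones. We put
$$y_0=\prod_{i=1}^m\big(\#1\kappa_iv_1\#\;\#0\kappa_iv_0\#\big),\qquad w_X=\S y_0\S y_1\S\cdots\S y_q\S .$$
The entries $0\kappa_iv_0$ are needed only in Section 5.2. The length is $O(m\log m)$, and (L1) and (L3) hold by construction.

The maximal binary factors of $w_X$ of length exactly $\lambda$ are the addresses, as those within copies of $z$ are shorter and all others are longer. So each $\#a\#$ occurs once, which gives (L2).

For (L4) we use a standard argument on finite monoids. Let $e=\mu(U^\omega)$, which is idempotent and lies in $\mu(\Delta^*)$. Since $z\sqsubseteq C$, we have $\mu(C)=\alpha e\beta$ for some $\alpha,\beta$. Since $U$ starts with $C$, we have $e=\mu(C)\tau$ for some $\tau$. Hence
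$$\mu(C)=\alpha\,\mu(C)\,\tau\beta=\alpha^\omega\mu(C)(\tau\beta)^\omega.$$
As $(\tau\beta)^\omega$ is idempotent, it follows that $\mu(C)=\mu(C)(\tau\beta)^\omega=e\beta(\tau\beta)^{\omega-1}$. Therefore $e\,\mu(C)=\mu(C)$. The mirror image of this argument gives $\mu(D)\,e=\mu(D)$.

Finally, every entry of $y_0$ is longer than $\lambda$. For $r\ge1$, the entries of $y_r$ that are longer than $\lambda$ are the words $1\kappa_iv_{X[r,i]}$. So the common entries are exactly the words $1\kappa_iv_1$ for which column $i$ is full. ∎

As $K$ is in LOGSPACE, we obtain the following.

**Corollary 5.4.** *No class of top-down deterministic programs of depth $o(n^2/\log^3 n)$ expresses all of LOGSPACE, all of FC, or all regex with one memory. This applies in particular to SD-DOLLA+, read as in Remark 2.4.*

Thus the simulation of deterministic regex in [BDF25, Theorem 5.10] does not extend to nondeterministic regex, even with a single memory.

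**Remark 5.5.** Theorem 5.1 fails if the arguments of subroutines may be guessed. A program can then guess $v$, check that $v\in\{0,1\}^+$, and walk through the input. At each $\S$ that is followed by a nonempty suffix $y$, it calls
$$H(y,v)\leftarrow y\doteq s\#v\#s',\ N(s),$$
where $N$ checks letter by letter that $s$ contains no $\S$. Together with a check of the format, this defines $K$ in depth $O(n)$.

### 5.2. Complementation

Bell, Day and Freydenberger suggest adding stratified negation to their fragments, noting that LOGSPACE is closed under complement. For strictly decreasing programs, one negation already adds expressive power.

**Theorem 5.6.** *There is an SD-DOLLA+ program $Q$ such that every top-down deterministic program for $\Sigma^*\setminus\mathcal L(Q)$, with or without regular constraints, has depth $\Omega(n^2/\log^3n)$.*

*Proof.* Let $Q$ have the following rules, for $\mathsf a\in\{0,1\}$:
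$$\begin{aligned}
\mathrm{Ans}()&\leftarrow\mathfrak u\doteq\S y,\ \mathrm{Next}(y);\\
\mathrm{Next}(x)&\leftarrow x\doteq\S y;\\
\mathrm{Next}(x)&\leftarrow x\doteq\#\mathsf ay,\ f\doteq\#1,\ \mathrm{Copy}(y,f);\\
\mathrm{Copy}(x,e)&\leftarrow x\doteq\mathsf ay,\ f\doteq e\mathsf a,\ \mathrm{Copy}(y,f);\\
\mathrm{Copy}(x,e)&\leftarrow x\doteq\#y,\ f\doteq e\#,\ \mathrm{Next}(y).
\end{aligned}$$
The first letters of $x$ select the rule, all variables are uniquely defined, and every recursive rule shortens the first argument. So $Q$ is an SD-DOLLA+ program.

On a word $w_X$ from Lemma 5.3, the program reads each block $\#\mathsf av\#$ of $y_0$ and builds $\#1v\#$ in $f$. Variables range over factors, so this succeeds exactly if $\#1v\#\sqsubseteq w_X$. For $\mathsf a=1$ that is automatic. For the block $\#0\kappa_iv_0\#$, it holds exactly if column $i$ contains a zero.

Hence $w_X\notin\mathcal L(Q)$ if and only if $X$ has a full column. This is true whichever program the layout was built for, so Theorem 4.2 applies. ∎

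**Remark 5.7.** A halting deterministic two-way multi-head automaton can be complemented without loss of time, and then translated as in Lemma 5.2. So every such automaton for $\mathcal L(Q)$ needs time $\Omega(n^2/\log^3n)$ on some input of length at most $n$, although $Q$ has linear depth.

### 5.3. Arity

Here we extend $\Sigma$ by three letters $\oplus$, $\ominus$ and $\diamond$.

**Theorem 5.8.** *For every $k\ge0$ there is an SD-DOLLA+ program $Q_k$ of arity $k+1$ such that every top-down deterministic program for $\mathcal L(Q_k)$ that has arity at most $k$ and no regular constraints has depth $\Omega(n^2/\log^3n)$. Each equation of $Q_k$ removes one letter from an argument.*

*Proof.* Let $\ell=k+1$. The program is intended for inputs $Z_1\S Z_2\S\cdots\S Z_{2\ell}$, where no $Z_j$ contains $\S$. Its first rule initializes all arguments $x_1,\dots,x_\ell$ with $\mathfrak u$. It then works in two stages.

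In the first stage, for $i=2,\dots,\ell$ in turn, it removes letters simultaneously from the left ends of $x_i,\dots,x_\ell$, up to and including the first $\S$. It then does the same from their right ends. At the end of this stage, $x_i=Z_i\S\cdots\S Z_{2\ell+1-i}$ for all $i$.

The second stage proceeds in rounds of two steps. The first step removes the first letter of every $x_i$, and the second removes the last letter of every $x_i$. No rule of this stage removes $\S$. The relation symbol stores a flag, which is initially clear and is set whenever $\ominus$ is removed. When the second step of a round removes $\diamond$ from $x_1$, the program accepts if the flag is clear, and otherwise clears the flag.

There is at most one rule for each relation symbol and each tuple of removed letters. Every rule but the first shortens $x_\ell$. So $Q_k$ is an SD-DOLLA+ program.

Now let $P$ be a program as in the statement. Put $p=2\ell$ and $q=p\cdot c(P)$, and assign $c(P)$ rows to each of the $p$ zones. A cell contains $\#a\#$ followed by a sign, where $a$ is a binary address. The sign is $\ominus$ in a data cell whose bit is $0$, and $\oplus$ in all other cells.

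For $j\le\ell$, the zone $Z_j$ starts and ends with $m$ padding cells. In between it has, for each column in order, the data cells of this column in its assigned rows, followed by $\diamond$. For $j>\ell$, the zone $Z_j$ is the mirror image of such a word. Let $w_X=Z_1\S\cdots\S Z_{2\ell}$. We choose addresses of a common length $O(\log m)$ that are pairwise distinct as they appear in $w_X$, which gives (L2). As $\mu$ is trivial, we have a $(q,m,p)$-layout of length $O(m\log m)$.

In its second stage, $Q_k$ reads all zones in lockstep, the mirrored ones backwards. At the $i$-th $\diamond$, the flag is clear exactly if column $i$ is full. If no column is full, the program gets stuck at a $\S$. So $Q_k$ accepts $w_X$ if and only if $X$ has a full column, and Theorem 4.2 applies to $P$. ∎

In particular, the arity hierarchy of SD-DOLLA+, read as in Remark 2.4, is strict at every level over one fixed alphabet.

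## 6. Conclusions and Future Work

Among top-down deterministic programs, the two aims of [BDF25], capturing LOGSPACE and having linear recursion depth, cannot be met by one fragment. Arbitrary word equations, regular constraints and nonlinear recursion together still need nearly quadratic depth for a regex with one memory.

The exponent $2$ is optimal for $K$, and raising it for another language in LOGSPACE would have consequences beyond FC-Datalog. A multi-head automaton can simulate one step of a logarithmic-space machine with random access to its input in $O(n)$ steps, by holding the work tape in head positions. A depth bound of $\Omega(n^{2+\delta})$ would therefore give a time bound of $\Omega(n^{1+\delta})$ for such machines on a language in LOGSPACE. We know of no bound of this kind.

We leave three questions open. The first is the exact power of the logarithm for $K$. The second is whether some language in LOGSPACE needs superlinear depth when only the recursive calls must be determined and the arguments of subroutines may be guessed, as in Remark 5.5. The third is whether the lower bound survives the constraints for deterministic regex proposed in [BDF25]. These are not recognized by finite monoids, so Lemma 3.1 does not cover them.
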